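# The Cost of Polynomial Time in Online Category Ranking with Unreliable Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online ranking of $k$ topics when only an unknown group of $n$ topics is linearly separable. Feedback on the other topics is arbitrary, and we count the rounds on which the group is misordered. Fix a margin of at most $1/7$ and let the dimension be polynomial in $k$. Without a time limit, $O(n\log k)$ mistakes suffice. Under the planted clique hypothesis, polynomial-time algorithms need $\Omega(n^2)$ mistakes for $n=k^\beta$ with $\beta<1/2$, which is tight up to a factor of $\log k$. We then give a spectral algorithm that breaks the quadratic barrier for larger groups. When each document has a candidate list of bounded length, it makes $O(n\sqrt k\log k)$ mistakes on every separable group at once. In that setting, under the same hypothesis, the optimal worst-case number of mistakes per topic in polynomial time has exponent exactly $1/2$. When all topics must be ranked and $n$ is given, the algorithm makes $O(kn^{2/3}\log k)$ mistakes.

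## 1. Introduction

Consider a newswire whose stories are tagged with topics. The economic topics may be assigned consistently, while other tags are careless or cannot be predicted from the text. A reader who follows economics sees only the relative order of the economic topics. We would like that order to be learned quickly, although the learner is not told which topics are reliable.

Crammer and Singer (2003) introduced the MMP family of topic-ranking algorithms and bounded its cumulative loss when *all* topics are separable with a margin. One unreliable topic can destroy this guarantee. Take three topics, the scalar document $x=1$, and MMP with the Max update and the IsErr loss. From the weights $(\frac14,-\frac14,0)$, the feedback sets $\{1,2\},\{1\},\{3\}$ produce the cycle
$$(\tfrac14,-\tfrac14,0)\to(\tfrac14,\tfrac34,-1)\to(\tfrac54,-\tfrac14,-1)\to(\tfrac14,-\tfrac14,0).$$
Placing topic 1 above topic 2 is always correct, yet this pair is misordered on every third round.

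If a separable group of $n$ topics were known, running MMP on that group alone would cost $O(n)$ mistakes at a fixed margin. We show that the price of not knowing the group is mainly computational. The table gives our bounds for a fixed margin of at most $1/7$ and dimension polynomial in $k$.

| Time | Restriction | Mistakes on a separable group |
|---|---|---|
| unlimited | none | $O(n\log k)$ |
| polynomial | none | $O(n^2\log k)$ |
| polynomial | $n=k^\beta$, $\beta<1/2$, planted clique hypothesis | $\Omega(n^2)$ |
| polynomial | at most $D$ candidates per document | $O(n\sqrt{kD}\log k)$ |
| polynomial | one relevant topic per document | $O(nk^{2/3}\log k)$ |
| polynomial | $n$ is given | $O(kn^{2/3}\log k)$ |

The main results are the lower bound and the algorithm behind the last three rows. The lower bound uses one relevant topic per document, and it holds both with two candidates and with full lists. For bounded candidate lists, the quadratic barrier therefore ends at $n=k^{1/2+o(1)}$. For full lists we only locate its end between $k^{1/2}$ and $k^{3/4}$.

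Several lines of work are close to ours. Raman, Subedi and Tewari (2023, 2024) characterize the learnability of multilabel ranking, with the loss measured on the whole topic set. Loza Mencía and Fürnkranz (2008) train a Perceptron for each pair of topics and rank by voting. Cohen, Schapire and Singer (1999), Balcan et al. (2008) and Ailon and Mohri (2008) convert pairwise preferences into rankings while controlling an aggregate loss. These results do not bound the loss on a hidden group. Like Ailon and Mohri, we use the fact that a cycle crosses a bipartition equally often in both directions. Section 6 adapts the reweighting used for specialists (Freund et al., 1997; Blum and Mansour, 2007), whose guarantees concern subsets of rounds.

Our spectral potential comes from matrix exponential weights (Tsuda, Rätsch and Warmuth, 2005), with a second-order correction as in Steinhardt and Liang (2014). The closest algorithmic result is that of Hazan, Kale and Shalev-Shwartz (2012), who predict one matrix entry per round. Here we must also handle document vectors, output a total order, and obtain a bound independent of the number of rounds despite unlimited noise. Planted clique reductions were used for sparse principal components by Berthet and Rigollet (2013) and for online regret by Awasthi et al. (2015).

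Section 2 defines the problem and Section 3 gives the procedure that produces rankings. Sections 4 and 5 describe and analyze the spectral algorithm. Section 6 treats explicit families of groups, Section 7 proves the lower bounds, and Section 8 compares ranking losses.

## 2. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$, with $k\ge2$. On round $t$ the learner receives a document $x^t\in\mathbb R^d$ with $\|x^t\|\le1$ and a candidate list $Q^t\subseteq\mathcal Y$. It outputs a total order on $Q^t$ and then receives the relevant set $y^t\subseteq Q^t$. The setting of Crammer and Singer is that of *full lists*, $Q^t=\mathcal Y$. Short lists arise when the learner re-ranks the output of a retrieval stage.

The error set is
$$E^t=\{(r,s)\in y^t\times(Q^t\setminus y^t): s\text{ is ranked above }r\}.$$
For a group $S\subseteq\mathcal Y$, define
$$N_S=|\{t:E^t\cap S^2\ne\emptyset\}|,\qquad P_S=\sum_t|E^t\cap S^2|.$$
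These are the cumulative IsErr and ErrSetSize losses of the rankings restricted to $S$. We call $N_S$ the number of *mistakes on $S$*.

**Definition 1.** Let $0<\gamma\le1$. A group $S$ is *$\gamma$-separable* on a sequence if there are vectors $w_r^*$, $r\in S$, each of norm at most 1, such that for every $t$,
$$(w_r^*-w_s^*)\cdot x^t\ge\gamma\qquad\text{for all } r\in S\cap y^t,\ \ s\in (S\cap Q^t)\setminus y^t.$$

Nothing is assumed about topics outside $S$. Separable groups may overlap and may use unrelated prototypes. In this normalization, Theorem 2 of Crammer and Singer gives $2|S|/\gamma^2$ mistakes to a learner that is told $S$.

Our algorithms are deterministic and know $k$, $d$ and $\gamma$. Polynomial time means time per round polynomial in $k$, $d$, $t$ and the bit length of the data. Our lower bounds apply to the expected loss of randomized algorithms on sequences fixed in advance.

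## 3. From Conflicting Demands to a Ranking

A *demand* consists of disjoint nonempty sets $A,B\subseteq Q$ and a capacity $c>0$. It asks that all of $A$ be ranked above all of $B$. A *circulation* is a nonnegative flow on ordered pairs whose inflow equals its outflow at every topic.

**Lemma 2.** *Given demands $(A_j,B_j,c_j)$, one can compute in polynomial time a ranking of $Q$ and nonnegative flows $f_j$ on $A_j\times B_j$ such that:*

1. *The total flow $|f_j|$ is at most $c_j$, with equality if the ranking violates demand $j$.*
2. *The sum $f=\sum_jf_j$ is a circulation. In particular, for every $y\subseteq Q$, the flow from $y$ to $Q\setminus y$ equals the flow from $Q\setminus y$ to $y$.*

**Proof.** Start with zero flows, and call demand $j$ open if $|f_j|<c_j$. Form the directed graph with the arcs $A_j\times B_j$ of all open demands. If it has a directed cycle, assign each arc of the cycle to an open demand containing it. Raise the flow on these arcs at a common rate until some demand closes.

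This step preserves the circulation property and occurs at most once per demand. At the end the graph is acyclic, and any topological order satisfies all open demands. ∎

## 4. A Spectral Topic-Ranking Algorithm

Like MMP, the algorithm assigns weights $\alpha_{rs}$ to pairs of a relevant and a non-relevant topic, and makes an additive update. It controls two quantities. The first is the signed sum of the documents assigned to each pair, which lets it retire pairs that cannot be separable. The second is the operator norm of a matrix containing all these sums. Many mistakes inside a separable group would force this norm to be large.

For a matrix or column vector $B$, let
$$\mathcal D(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$
For a $k\times k$ matrix $Z$, let $Z\otimes x$ be the $kd\times k$ matrix that maps $v$ to $(Zv)\otimes x$. The algorithm has a parameter $D\in[1,k]$. Set
$$L=\ln(2dk^2),\qquad M=\frac{16L}{\gamma^2},\qquad \eta=\frac{\gamma}{6\sqrt{kD}}.$$
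For antisymmetric $Z$, let $X(Z,x)$ be the symmetric block-diagonal matrix consisting of

- one *pair block* $\frac\gamma4Z_{rs}\,\mathcal D(x)$ for each $r<s$, and
- one *global block* $\eta\,\mathcal D(Z\otimes x)$.

This matrix is linear in $Z$. Its order is $(d+1)k(k+1)/2\le2dk^2-1$.

The algorithm maintains a matrix $H$ of the same order and a *load* $m_{rs}=m_{sr}$ for each pair of distinct topics. A pair is *live* while $m_{rs}\le M$.

---

**Initialize:** $H=0$, and all loads are zero.

**Loop:** For $t=1,2,\dots$

1. Receive $x$ and $Q$. For the live pairs in $Q$, compute numbers $c_{rs}=-c_{sr}$ within $(kt)^{-2}$ of
$$\operatorname{tr}\big(e^H X(e_re_s^\top-e_se_r^\top,\,x)\big).$$
2. Apply Lemma 2 to the demands $(\{r\},\{s\},c_{rs})$ with $c_{rs}>0$. Output its ranking and keep its flow $f$.
3. Receive $y$. For each live pair $(r,s)\in y\times(Q\setminus y)$, set
$$a_{rs}=\begin{cases}f(r,s)/c_{rs}&\text{if }c_{rs}>0,\\1&\text{otherwise.}\end{cases}$$
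All other entries of $a$ are zero.
4. Let $\Delta=\max_r\sum_s(a_{rs}+a_{sr})$. If $\Delta\le D$, set $\alpha=a$. Otherwise set $\alpha=(D/\Delta)a$ and call the round *scaled*.
5. Put $Z=\alpha-\alpha^\top$ and $X=X(Z,x)$. Update
$$H\leftarrow H+X-X^2,\qquad m_{rs}\leftarrow m_{rs}+|Z_{rs}|.$$

*Figure 1: The spectral algorithm.*

---

We show below that $\|X\|\le1/2$. Hence $\|H\|\le t$, and Step 1 takes polynomial time. The constants in the analysis leave room to round irrational parameters.

## 5. Analysis

We first show that the choice of ranking keeps $H$ bounded above on every sequence.

**Lemma 3.** *After every round, the largest eigenvalue of $H$ is at most $L$. Every live pair in the error set has $a_{rs}=1$.*

**Proof.** Let $(r,s)$ be a live error pair. If $c_{rs}\le0$, then $a_{rs}=1$ by definition. Otherwise its demand was violated, so $f(r,s)=c_{rs}$ and again $a_{rs}=1$.

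Summing over live pairs with $r\in y$ and $s\in Q\setminus y$ gives
$$\sum a_{rs}c_{rs}=\sum_{c_{rs}>0}f(r,s)-\sum_{c_{sr}>0}c_{sr}\le0.$$
Indeed, the first sum on the right is the flow leaving $y$, and the second is at least the flow entering $y$. Scaling preserves the inequality. There are at most $k^2/4$ such pairs and $0\le\alpha_{rs}\le1$, so linearity gives
$$\operatorname{tr}(e^HX)\le\frac1{4t^2}.\tag{1}$$

Every row and column of $Z$ has absolute sum at most $D$, so $\|Z\|\le D$. The global block has norm at most $\eta D\le1/6$, and each pair block has norm at most $1/4$. Thus $\|X\|\le1/2$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Also $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Together with (1), these give
$$\operatorname{tr}e^{H+X-X^2}\le\operatorname{tr}\big(e^H(I+X)\big)\le\operatorname{tr}e^H+\frac1{4t^2}.$$
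The trace starts at no more than $2dk^2-1$ and increases by less than 1 in total. It therefore never exceeds $e^L$. ∎

**Theorem 4 (Mistake bound).** *On any sequence, let $S$ be a $\gamma$-separable group of $n$ topics. The number of unscaled rounds with a mistake on $S$ is at most*
$$\frac L{\gamma^2}\min\big\{8n^2,\ 12n\sqrt{kD}\big\}.$$
*The total number of scaled rounds is at most $16k^2L/(\gamma^2D)$. If $|y^t|\le1$ for all $t$, then at most $32nkL/(\gamma^2D)$ scaled rounds have a mistake on $S$.*

**Proof.** By Lemma 3, for every vector $\xi$ and every initial segment of the sequence,
$$\sum_t\xi^\top X^t\xi-\sum_t\|X^t\xi\|^2\le L\|\xi\|^2.\tag{2}$$

*Pairs in $S$ remain live.* Fix $r<s$ in $S$ and let $z=(w_r^*-w_s^*)/2$. Take $\xi=(z,1)$ in the block of this pair and zero elsewhere, so that $\|\xi\|^2\le2$. Separability gives $Z^t_{rs}\,(z\cdot x^t)\ge\gamma|Z^t_{rs}|/2$. Since $|Z^t_{rs}|\le1$,
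$$\xi^\top X^t\xi\ge\frac{\gamma^2}4|Z^t_{rs}|,\qquad \|X^t\xi\|^2\le\frac{\gamma^2}8|Z^t_{rs}|.$$
Equation (2) now gives $m_{rs}\le16L/\gamma^2=M$ at all times.

Define
$$A_S=\sum_t\sum_{r,s\in S}\alpha^t_{rs}.$$
By Lemma 3, each unscaled round with a mistake on $S$ contributes at least 1 to $A_S$. The bound on the loads gives $A_S\le\binom n2M\le8n^2L/\gamma^2$.

*The spectral bound.* Every pair, inside $S$ or not, has final load at most $M+1\le2M$, because its load stops growing once it exceeds $M$.

Let $u\in\mathbb R^{kd}$ have blocks $w_r^*$ for $r\in S$ and zero blocks elsewhere. Let $v\in\mathbb R^k$ be the indicator of $S$. Take $\xi=(u,v)$ in the global block, so that $\|\xi\|^2\le2n$. Write $b_r^t=w_r^*\cdot x^t$ for $r\in S$ and $b_r^t=0$ otherwise. Then
$$\xi^\top X^t\xi=2\eta\,(b^t)^\top Z^tv=2\eta\sum_{r,s\in S}\alpha^t_{rs}(b_r^t-b_s^t)\ge2\eta\gamma\sum_{r,s\in S}\alpha^t_{rs},\tag{3}$$
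and
$$\|X^t\xi\|^2\le\eta^2\big(\|Z^tv\|^2+\|Z^tb^t\|^2\big).$$
Both $v$ and $b^t$ are supported on $S$ and have entries in $[-1,1]$. Any such vector $z$ satisfies
$$\|Z^tz\|^2\le\sum_r\Big(\sum_{s\in S}|Z^t_{rs}|\Big)^2\le D\sum_r\sum_{s\in S}|Z^t_{rs}|.$$
Summing over rounds and using the bound on the loads,
$$\sum_t\|X^t\xi\|^2\le4\eta^2DnkM.\tag{4}$$
Substituting (3) and (4) into (2) yields
$$A_S\le\frac{nL}{\eta\gamma}+\frac{2\eta DnkM}{\gamma}=\Big(6+\frac{16}3\Big)\frac{nL\sqrt{kD}}{\gamma^2}.$$

*Scaled rounds.* A scaled round adds exactly $D$ to the total load of the pairs containing some one topic. The total load of all pairs is at most $k^2M$, so there are at most $k^2M/D$ scaled rounds.

If $y^t=\{r\}$, every updated pair contains $r$, so a scaled round adds $D$ to the load at $r$. A mistake on $S$ requires $r\in S$. Each topic has total load at most $2kM$, so there are at most $2nkM/D$ such rounds. ∎

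**Corollary 5.** *The spectral algorithm has the following guarantees for all $\gamma$-separable groups $S$ simultaneously.*

1. *If all candidate lists have length at most $D$, then $N_S\le12|S|\min\{|S|,\sqrt{kD}\}\,L/\gamma^2$.*
2. *If each document has at most one relevant topic, then $D=k^{1/3}$ gives $N_S\le44|S|\,k^{2/3}L/\gamma^2$.*
3. *For arbitrary lists and feedback, and a given $n\le k$, the choice $D=kn^{-2/3}$ gives $N_S\le28\,kn^{2/3}L/\gamma^2$ whenever $|S|\le n$.*

**Proof.** In the first case no round is scaled. The other cases follow by substitution. ∎

## 6. Refined Bounds for a Listed Family of Groups

Better bounds are possible if we can afford a separate learner for every group of interest. Listing all pairs gives a polynomial-time algorithm, and listing all groups gives our benchmark for unlimited time.

**Theorem 6.** *Let $\mathcal F$ be a family of groups of size at least 2, with weights $q_S>0$ that sum to at most 1. Put $J_S=\min\{|S|,9/\gamma\}$. There is an algorithm, using a number of arithmetic operations per round polynomial in $k$, $d$ and $|\mathcal F|$, such that every $\gamma$-separable $S\in\mathcal F$ satisfies*
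$$N_S\le\frac{8|S|}{\gamma^2}+2J_S\log_2\frac1{q_S}.$$

**Proof.** *The learner of a group.* Each $S\in\mathcal F$ keeps its own prototypes $w_r$, $r\in S$, initially zero. On a given round write $u_r=w_r\cdot x$.

Say that $y$ *splits* $S$ if $S\cap Q$ contains both relevant and non-relevant topics. In that case let $r$ be its lowest-scoring relevant topic and $s$ its highest-scoring non-relevant topic, and put $h_S=\max\{0,1-u_r+u_s\}$. Otherwise put $h_S=0$. If $h_S>0$, add $x$ to $w_r$, subtract $x$ from $w_s$, and project both onto the ball of radius $2/\gamma$. This is the Max update with a margin and a projection.

If $S$ is separable, an update changes $\sum_{v\in S}\|w_v-2w_v^*/\gamma\|^2$ by at most $2(u_r-u_s)-4+2=-2h_S$. Therefore
$$\sum_th_S^t\le2|S|/\gamma^2.\tag{5}$$

*The ranking.* A *cut* of $S$ is a partition $(A,B)$ of $S\cap Q$ into nonempty sets with $\min_Au-\max_Bu>1/2$. Scores lie in $[-2/\gamma,2/\gamma]$, so there are at most $J_S-1$ cuts.

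Maintain weights $\Psi_S$, initially $q_S$. Give every cut of $S$ the capacity $\mu_S=\Psi_S/J_S$, and output the ranking of Lemma 2 for all these demands.

Once $y$ is revealed, let $j_S$ count the cuts $(A,B)$ with $A\not\subseteq y$ and $B\cap y\ne\emptyset$. Let $i_S=1$ if $y$ splits $S$ and $(S\cap y,(S\cap Q)\setminus y)$ is not a cut, and let $i_S=0$ otherwise. Put $b_S=i_S+j_S$. We claim that
$$b_S\le\min\{J_S,2h_S\}.\tag{6}$$
The first bound follows from the number of cuts. If $j_S\ge1$, each counted cut has $s\in A$ and $r\in B$, so $u_s-u_r>j_S/2$ and $2h_S>2+j_S$. If $j_S=0$ and $i_S=1$, then $u_r-u_s\le1/2$ and $2h_S\ge1$. This proves (6).

Let $\ell_S\in\{0,1\}$ indicate a mistake on $S$. If $\ell_S=1$ and $i_S=0$, the demand given by the true split is violated, so it carries $\mu_S$ units of flow out of $y$. The total flow into $y$ is at most $\sum_S\mu_Sj_S$. Hence
$$\sum_S\mu_S\ell_S\le\sum_S\mu_Sb_S.\tag{7}$$

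*The weights.* Update
$$\Psi_S\leftarrow\Psi_S\Big(1+\frac{\ell_S-b_S}{2J_S}\Big).$$
The weights stay positive by (6), and their sum never increases by (7). For $a,b\in[0,1/2]$ we have $1+a-b\ge(1+a)(1-b)\ge2^{a-2b}$. Consequently
$$1\ge\Psi_S\ge q_S\,2^{(N_S-2\sum_tb_S^t)/(2J_S)}.$$
Taking logarithms and applying (5) and (6) proves the theorem. ∎

**Corollary 7.** *Without a time limit, one algorithm achieves*
$$N_S\le\frac{8|S|}{\gamma^2}+\frac{18|S|\log_2k}{\gamma}$$
*for every $\gamma$-separable $S$. In polynomial time, one algorithm achieves*
$$N_S\le P_S\le|S|^2\Big(\frac8{\gamma^2}+4\log_2k\Big)$$
*for every $\gamma$-separable $S$.*

**Proof.** Take $q_S=k^{-|S|}$. These weights sum to at most $\sum_{j\ge2}1/j!<1$. For the first claim, list all groups of size at least 2.

For the second, list all pairs and sum Theorem 6 over the pairs in $S$. A pair has at most one cut, so the projections can be omitted and all arithmetic is rational. ∎

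## 7. Lower Bounds

We use the planted clique hypothesis (Jerrum, 1992; Kučera, 1995), in the form with independently marked vertices studied by Barak et al. (2016). Cliques of order $\sqrt k$ can be found spectrally (Alon, Krivelevich and Sudakov, 1998).

**Hypothesis PC.** Fix a rational $\beta\in(0,1/2)$. Draw a graph from $G(k,1/2)$, mark each vertex independently with probability $k^{\beta-1}$, and join all marked vertices into a clique. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing this graph from $G(k,1/2)$.

A learner that does well on a small hidden group need not make visibly fewer mistakes overall. The reduction below therefore constructs one round that it knows to lie inside the group.

**Theorem 8.** *Assume PC. Fix $\gamma\le1/7$ and a rational $\beta\in(0,1/2)$, and put $n=k^\beta$. For every polynomial-time algorithm and all sufficiently large $k$, there are a sequence in dimension $k$ and a $\gamma$-separable group $S$ with*
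$$|S|\le n,\qquad \mathbb E N_S\ge n^2/20.$$
*Each document has exactly one relevant topic. The statement holds both for full lists and for lists of length 2.*

**Proof.** *A random sequence.* Let $\kappa=\lfloor k/2\rfloor$, $\rho=k^{\beta-1}$ and $\rho'=\rho/(2-\rho)$. Designate $\kappa$ topics as rows and $\kappa$ others as columns. Put each row in $S$ with probability $\rho$ and each column in $S$ with probability $\rho'$, all independently. Give each row an independent uniform sign $b_r$. Set $G_{rs}=b_r$ if $r,s\in S$, and let all other entries of $G$ be independent uniform signs.

There is one round for each row-column pair $(r,s)$, in a fixed order. Its document is $(e_r+e_s)/2$, and its list is $\{r,s\}$ or $\mathcal Y$ according to the setting. Its feedback is $\{r\}$ if $G_{rs}=1$ and $\{s\}$ otherwise.

Take $w_r^*=(2+b_r)e_r/3$ for rows in $S$ and $w_s^*=2e_s/3$ for columns in $S$. Among topics of $S$, in units of $1/6$, the current row scores $2+b_r$, the current column scores 2, and all others score 0. Thus $S$ is $1/6$-separable.

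*A test for a clique.* Given a graph, let $A$ be its $\kappa\times\kappa$ adjacency matrix between rows and columns, with $+1$ for an edge and $-1$ otherwise. Choose a uniform position $(r^*,s^*)$ and independent uniform signs $b_r$. Construct $G$, except for its entry at $(r^*,s^*)$, as follows.

- Set $G_{rs^*}=b_r$ for $r\ne r^*$.
- Independently *keep* each column $s\ne s^*$ with probability $1/(2-\rho)=(1+\rho')/2$.
- In a kept column, set $G_{r^*s}=b_{r^*}$ and $G_{rs}=b_rA_{rs}$ for $r\ne r^*$.
- In a column that is not kept, set $G_{r^*s}=-b_{r^*}$ and fill the other entries with fresh uniform signs.

Run the learner until it outputs its ranking on round $(r^*,s^*)$. Guess $+1$ if $r^*$ is above $s^*$ and $-1$ otherwise. Accept if the guess equals $b_{r^*}$. The test takes polynomial time, with the coins sampled to exponentially small error.

*Without a clique.* The entries outside row $r^*$ are uniform, and are independent of that row and of $b_{r^*}$. Given $b_{r^*}$, the entries of row $r^*$ are independent, and each equals $b_{r^*}$ with probability $(1+\rho')/2$. The relative entropy between the two conditional laws of this row is $O(\kappa\rho'^2)=O(k^{2\beta-1})=o(1)$. By Pinsker's inequality, the test accepts with probability at most $1/2+o(1)$.

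*With a clique.* Let $S$ consist of $r^*$, $s^*$, the marked rows and the kept marked columns. A column $s\ne s^*$ lies in $S$ with probability $\rho/(2-\rho)=\rho'$. It is kept and unmarked with probability $(1-\rho)/(2-\rho)$, which is also the probability that it is not kept. Hence $G_{r^*s}$ is a uniform sign conditional on $s\notin S$. In both of these cases the other entries of the column are independent and uniform.

A row $r\in S$ equals $b_r$ on the columns of $S$. A row outside $S$ consists of independent uniform signs, including in column $s^*$. So $G$ and $b_{r^*}$ have exactly their joint law in the random sequence, conditioned on $r^*,s^*\in S$. Rejection implies a mistake on $S$ in round $(r^*,s^*)$.

By PC, the rejection probability is at least $1/2-o(1)$. Averaging over the position, the random sequence satisfies
$$\mathbb E N_S\ge\big(\tfrac12-o(1)\big)\kappa^2\rho\rho'=\big(\tfrac1{16}-o(1)\big)n^2.$$
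Finally, $\mathbb E|S|=(3/4+o(1))n$. By Chernoff's bound, the event $|S|>n$ contributes at most $k^2e^{-\Omega(n)}=o(1)$ to the expectation. Some outcome with $|S|\le n$ therefore has the claimed property. ∎

The next bound needs no computational assumption.

**Theorem 9.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for full lists, $\gamma\le1/7$, even $n\ge2$ and $k/n\ge\kappa_0$. For every algorithm there are a sequence with one relevant topic per document and a $\gamma$-separable group $S$ of size $n$ with*
$$\mathbb EN_S\ge cn\big(\gamma^{-2}+\log(k/n)\big).$$
*There are also a sequence and a $\gamma$-separable group of size $n$ with $\mathbb EP_S\ge cn^2(\gamma^{-2}+\log(k/n))$. The dimension is polynomial in $k$ and $1/\gamma$.*

**Proof.** It suffices to obtain the two terms separately. Each feedback set will be chosen from the distribution of the learner's ranking given the sequence built so far. The resulting sequence does not depend on the learner's coins.

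*The margin term.* Fix $S$ and let $g=\lfloor\gamma^{-2}\rfloor$. Present $ng/2$ orthonormal documents. On each round, declare relevant one topic of $S$ that has been used fewer than $g$ times. The prototypes $w_r^*=\gamma\sum_{t:y^t=\{r\}}x^t$ separate $S$.

At least $n/2+1$ topics are always available. One of them fails to come first among the available topics with probability at least $1/2$. Likewise, one of them has at least $n/4$ available topics above it in expectation. The first choice gives the bound for $N_S$, and the second gives the bound for $P_S$.

*The logarithmic term.* Let $\kappa=\lfloor k/n\rfloor$ and start with the complete bipartite graph $K_{\kappa,\kappa}$ on $2\kappa$ topics. Take orthonormal vectors $e_v$ for its vertices and $\phi_e$ for its edges.

We proceed in stages. In each stage, choose a maximal collection of edge-disjoint 4-cycles in the current graph, and play one round for each. For a cycle oriented as $v_0\to v_1\to v_2\to v_3\to v_0$, present
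$$x=\frac1{\sqrt8}\sum_{i=0}^3\big(e_{v_i}\pm\phi_{\{v_i,v_{i+1}\}}\big),$$
with a plus sign on the arcs that go from left to right. Every ranking reverses some arc. Choose $i$ such that $v_{i+1}$ is above $v_i$ with probability at least $1/4$, give the feedback $\{v_i\}$, and *promote* the edge $\{v_i,v_{i+1}\}$. The promoted edges form the graph of the next stage.

A subgraph of $K_{\kappa,\kappa}$ without 4-cycles has at most $2\kappa^{3/2}$ edges (Kővári, Sós and Turán, 1954). So a stage that starts with at least $4\kappa^{3/2}$ edges promotes at least an eighth of them. Some edge $e=\{r,s\}$, with $r$ on the left, is therefore promoted in all of $\Omega(\log\kappa)$ stages. It suffers $\Omega(\log\kappa)$ expected mistakes.

Take $w_r^*=(2e_r+\phi_e)/\sqrt5$ and $w_s^*=2e_s/\sqrt5$, and measure scores in units of $1/\sqrt{40}>1/7$. If only one of $r,s$ lies on the cycle of a round, it scores 2, while the other scores 0 and is non-relevant. If both lie on it, then $e$ is an edge of the cycle and was promoted. Its tail is relevant and leads by one unit. Thus $\{r,s\}$ is separable.

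For $N_S$, repeat the construction on $n/2$ disjoint sets of topics with disjoint coordinates, and let $S$ be the union of the resulting pairs. Topics from other copies score 0, so $S$ is separable.

For $P_S$, use one copy and replace each vertex by $n/2$ topics that share its prototype and feedback. Choosing random representatives shows that some arc of each cycle has at least a quarter of its $n^2/4$ topic pairs reversed in expectation. Promote that arc, and let $S$ consist of the topics at the ends of the final edge. ∎

Together, these results determine the exponent for bounded lists. Define the *overhead* of an algorithm as the supremum of $\mathbb EN_S/|S|$ over sequences and nonempty $\gamma$-separable groups.

**Corollary 10.** *Fix $\gamma\le1/7$ and a bound $D\ge2$ on the list length, and let $k\le d\le k^{O(1)}$. Overhead $O(\log k)$ is achievable without a time limit, and overhead $O(\sqrt k\log k)$ is achievable in polynomial time. Under PC, no polynomial-time algorithm has overhead $O(k^{1/2-\varepsilon})$ for any $\varepsilon>0$.*

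**Proof.** Apply Corollaries 7 and 5, and Theorem 8 with $\beta>1/2-\varepsilon$. ∎

## 8. Ranking Losses

Crammer and Singer compared five losses experimentally. On a hidden group, these losses fall into two computational classes. We evaluate each loss on the ranking restricted to $S$, with value zero when that restriction has no error pair.

The losses IsErr, OneErr, $1-\mathrm{AvgP}$ and $1-\max F_1$ lie in $[0,1]$, so their cumulative values are at most $N_S$. When there is one relevant topic and it is not ranked first, their values are at least $1$, $1$, $1/2$ and $1/3$ respectively. Our lower bounds on $N_S$ therefore apply to all four. Corollary 7 and Theorems 8 and 9 now give the following.

**Corollary 11.** *Consider full lists, a fixed $\gamma\le1/7$, and $\gamma$-separable groups of at most $n=k^\beta$ topics, where $\beta\in(0,1/2)$ is rational.*

1. *For IsErr, OneErr, $1-\mathrm{AvgP}$ and $1-\max F_1$, the optimal worst-case cumulative loss is $\Theta(n\log k)$. Under PC, every polynomial-time algorithm suffers $\Omega(n^2)$.*
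2. *For ErrSetSize, the optimal worst-case cumulative loss is $\Theta(n^2\log k)$, and it is attained in polynomial time.*

## 9. Summary and Discussion

At a fixed margin, a single online ranker can come within a logarithmic factor of the MMP bound on every separable group, whatever happens to the other topics. Under PC this cannot be done in polynomial time. For groups polynomially smaller than $\sqrt k$, learning each pair separately is then optimal up to a logarithm. For sufficiently large groups, a spectral potential does better by sharing information across pairs.

Two gaps remain. With full lists, our algorithm is subquadratic only above $k^{3/4}$ topics, or above $k^{2/3}$ for single-label data, whereas the lower bound stops at $k^{1/2}$. With bounded lists, we have determined the exponent of the worst-case overhead, but not the optimal number of mistakes for each $n>\sqrt k$. The algorithms have not been evaluated experimentally.
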